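# Strong Base Orderability and Non-representability for Square-free 2-matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Edmonds and Fulkerson, which can be read off from the Edmonds–Gallai decomposition, the vertex sets covered by maximum matchings are the bases of a transversal matroid. Takazawa established a decomposition of the same type for square-free 2-matchings in bipartite graphs. We ask how much of the Edmonds–Fulkerson theorem carries over.

We show that the matroid of maximum square-free 2-matchings can be non-linear, and even non-algebraic, in a bipartite graph: a single square produces the Vámos matroid. Nevertheless, this matroid is always strongly base orderable. This follows from an exchange theorem that holds in every simple graph, for any family of forbidden triangles and squares. For weights that are vertex-induced on every square, we deduce M-concavity in general graphs. If these weights are also nonnegative, we obtain a $(1-\varepsilon)$-approximation in $n^{O(1/\varepsilon)}$ time. The previous approximation scheme for general graphs is unweighted and takes $n^{2^{O(1/\varepsilon)}}$ time.

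## 1 Introduction

A *2-matching* in a simple graph $G=(V,E)$ is an edge set with at most two edges at each vertex. Call a cycle *short* if it is a triangle or a square, that is, if it has length three or four. Given a family $\mathcal F$ of short cycles, a 2-matching is *$\mathcal F$-free* if it contains no member of $\mathcal F$. When $\mathcal F$ consists of all squares, we say *square-free*.

In bipartite graphs, maximum square-free 2-matchings admit min-max theorems [5, 10] and combinatorial algorithms [6, 22]. Takazawa [24] added decomposition theorems, which combine features of the Dulmage–Mendelsohn and Edmonds–Gallai decompositions. In particular, he identified the set $D$ of vertices that have degree less than two in some maximum square-free 2-matching.

In general graphs, a maximum $\mathcal F$-free 2-matching can be found in polynomial time if the members of $\mathcal F$ are edge-disjoint [8]. For arbitrary $\mathcal F$, Noguchi and Terao [18] recently gave a local search that finds a $(1-\varepsilon)$-approximate solution by exchanging $2^{O(1/\varepsilon)}$ edges at a time.

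The degree sequences have also been studied. Kobayashi, Szabó and Takazawa [14] proved Cunningham's conjecture [3] that the degree sequences of 2-matchings without short cycles form a jump system [2]. In bipartite graphs, they showed that weighted square-free 2-matchings induce an M-concave function exactly when the weight is vertex-induced on every square. M-concavity is also known for such weights in subcubic graphs [1], and for triangle-free 2-matchings with arbitrary weights [11].

Our question starts from the set $D$. It tells us which vertices can be left unsaturated one at a time, while the combinations that can occur together are described by a matroid. For matchings, the Edmonds–Gallai decomposition shows that this matroid is transversal [4]. Hence it is linear and strongly base orderable. Do these two properties survive for square-free 2-matchings?

The first does not. We show that a square encodes the Vámos matroid (Theorem 2), and consequently that no perfect matching gadget realizes exactly the degree sequences of a forbidden square (Corollary 3).

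The second does, in every simple graph and for every $\mathcal F$ (Theorem 8). Our main result, Theorem 7, splits the difference of two degree sequences into steps of length two, *every subset* of which can be applied. The jump system theorem of [14] provides one step at a time. For weights that are vertex-induced on every square, we also extend M-concavity to general graphs (Theorem 9). For nonnegative weights of this kind, including unit weights, we show that exchanges of $O(1/\varepsilon)$ edges suffice for a $(1-\varepsilon)$-approximation (Theorem 10).

The closest earlier exchange results concern triangles. Paluch [20] and Kobayashi and Noguchi [13] decomposed the symmetric difference of two triangle-free 2-matchings. Mömke [16, Section 4.1] showed that the parts can be chosen so that any subset of them can be switched. The same statement is false for squares. If $M$ and $N$ arise from one square by deleting opposite edges, then $M\triangle N$ consists of two disjoint edges, and switching one of them closes the square. Our construction therefore changes edges of $M\cap N$ as well.

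Section 2 recalls the relevant facts on matroids, and Section 3 gives the non-representability results. Section 4 proves a lemma on the union of two 2-matchings, from which the exchange theorems are derived in Section 5.

## 2 Matroids and exchange properties for matchings

Throughout, $G=(V,E)$ is simple, $n=|V|$, and $\mathcal F$ is a family of short cycles of $G$. We write $\deg_M\in\mathbf Z^V$ for the degree sequence of $M\subseteq E$, $\chi_v$ for the unit vector of $v$, and $[\ell]=\{1,\dots,\ell\}$. A weight $w\in\mathbf R^E$ is *vertex-induced* on a square $S$ if there is $\pi_S\in\mathbf R^{V(S)}$ with $w(uv)=\pi_S(u)+\pi_S(v)$ for each $uv\in E(S)$. The two perfect matchings of $S$ then have equal weight.

A matroid is *strongly base orderable* if any two bases $B,B'$ admit a bijection $\varphi\colon B\setminus B'\to B'\setminus B$ such that $(B\setminus X)\cup\varphi(X)$ is a base for all $X\subseteq B\setminus B'$. A *gammoid* is a minor of a transversal matroid. Gammoids are representable over $\mathbf R$ and strongly base orderable; see [19, 23].

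**Theorem 1** (Edmonds and Fulkerson [4])**.** *The vertex sets covered by the maximum matchings of a graph are the bases of a transversal matroid.*

For 2-matchings we take two copies of each vertex. The *count vector* of a set $B\subseteq V\times\{1,2\}$ records how many copies of each vertex $B$ contains. The *degree matroid* of $(G,\mathcal F)$ has as bases the sets whose count vector is the degree sequence of a maximum $\mathcal F$-free 2-matching. That this is a matroid follows from the jump system theorem [8, 14], and also from our proof of Theorem 8. In the setting of [24], the set $D$ consists of the vertices whose copies are not coloops.

If $\mathcal F=\emptyset$, the standard reduction of 2-matchings to matchings [15] exhibits the degree matroid as a contraction of a matroid in Theorem 1. It is then a gammoid.

Finally, we recall M-concavity [17]. An *$(x,y)$-increment* is a vector $s=\pm\chi_v$ with $\|x+s-y\|_1=\|x-y\|_1-1$. A function $f$ on $J\subseteq\mathbf Z^V$ is *M-concave* if, for all $x,y\in J$ and every $(x,y)$-increment $s$, there is an $(x+s,y)$-increment $t$ such that $x+s+t,\ y-s-t\in J$ and
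$$f(x)+f(y)\le f(x+s+t)+f(y-s-t).$$

## 3 Non-representability for square-free 2-matchings in bipartite graphs

The *Vámos matroid* has rank four, and its ground set consists of four disjoint pairs. Its dependent four-element sets are five of the six unions of two pairs. It is neither linear nor algebraic over any field [7, 19].

Let $S$ be a square with color classes $\{u_1,u_2\}$ and $\{v_1,v_2\}$. Let $G_0$ be the bipartite graph obtained by attaching two leaves to each of $v_1$ and $v_2$.

**Theorem 2.** *The degree matroid of the square-free 2-matchings in $G_0$ has the Vámos matroid as a restriction. Hence it is not a gammoid, and it is neither linear nor algebraic over any field.*

*Proof.* Consider the vectors $(x_1,x_2;d_1,d_2)\in\{0,1,2\}^4$ with $x_1+x_2=d_1+d_2$, indexed by $(u_1,u_2;v_1,v_2)$. Those with $x_1+x_2\in\{0,1,3\}$ are degree sequences of subsets of $E(S)$ of that size. Those with $x_1+x_2=2$ are realized by two edges, unless both sides have an entry $2$. Thus exactly five of the vectors are not degree sequences of square-free 2-matchings in $S$:
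$$(2,0;2,0),\quad(2,0;0,2),\quad(0,2;2,0),\quad(0,2;0,2),\quad(2,2;2,2).\tag{1}$$

Every edge of $G_0$ meets exactly one of $v_1,v_2$, and the four leaf edges form a 2-matching. So a square-free 2-matching is maximum exactly when $v_1$ and $v_2$ have degree two. The copies of $v_1,v_2$ are coloops, and the two copies of a leaf are parallel. Delete these coloops and one copy of each leaf.

Four pairs remain: the copies $U_i$ of $u_i$, and the leaves $W_j$ at $v_j$. Suppose that a four-element set has $x_i$ elements in $U_i$ and $y_j$ elements in $W_j$. It is a base if and only if $(x_1,x_2;2-y_1,2-y_2)$ is not listed in (1). The non-bases are therefore $U_1\cup U_2$ and the four sets $U_i\cup W_j$. This is the Vámos matroid. □

A *matching gadget* for $S$ is a graph $W$ with a set $T$ of eight terminal vertices, two for each vertex of $S$, that has the following property. For $X\subseteq T$, the graph $W-(T\setminus X)$ has a perfect matching if and only if the count vector of $X$ is the degree sequence of a square-free 2-matching in $S$. We do not require $W$ to be bipartite.

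Kazda, Kolmogorov and Rolínek [9] exhibited an even delta-matroid that no gadget of this kind realizes. The square is another example.

**Corollary 3.** *There is no matching gadget for a square.*

*Proof.* Suppose that $W$ is one. A principal submatrix of the Tutte matrix of $W$ is nonsingular exactly when the corresponding induced subgraph has a perfect matching [15]. The case $X=\emptyset$ shows that the block of the nonterminals is nonsingular. Its Schur complement $A$ is a skew-symmetric matrix on $T$, and $A[X]$ is nonsingular exactly when $W-(T\setminus X)$ has a perfect matching.

Let $T^+$ and $T^-$ be the terminals of $\{u_1,u_2\}$ and of $\{v_1,v_2\}$. The two-element sets $X$ show that $A[T^+]$ and $A[T^-]$ vanish. Put $B=A[T^-,T^+]$. For sets $X^\pm\subseteq T^\pm$ of equal size,
$$\det A[X^+\cup X^-]=(\det B[X^-,X^+])^2 .$$
This is nonzero exactly when the columns $X^+\cup(T^-\setminus X^-)$ of $(B\mid I)$ form a base. By (1), the matrix $(B\mid I)$ represents the Vámos matroid, a contradiction. □

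## 4 Short cycles in the union of two 2-matchings

Fix two 2-matchings $M$ and $N$ in $G$. As Mömke [16] does for triangles, we fill up the degrees with auxiliary edges and pair the edges of $M$ with those of $N$ at each vertex. We ask the pairing to exclude only certain cycles, which we call rigid. Non-rigid cycles are removed afterwards by a switch of two edges, an operation familiar from the subcubic case (see [21]).

### 4.1 Pairings and rigid cycles

A *half-edge* is an edge with only one end. Extend $M$ and $N$ by half-edges to sets $\hat M$ and $\hat N$ that have degree exactly two at every vertex, sharing as many half-edges as possible. Let $H=(V,\hat M\cup\hat N)$. From now on, edges of $H$ include half-edges, and adjacency refers to $H$. We write $\Gamma[X]$ for the set consisting of $X$ and its neighbors. A *factor* is an edge set of $H$ with degree two at every vertex.

An edge is *red*, *blue* or *common* according as it lies in $\hat M\setminus\hat N$, $\hat N\setminus\hat M$ or $\hat M\cap\hat N$. A vertex with $c$ common edges has $2-c$ red and $2-c$ blue edges. It is *free* if $c=0$, that is, if it has degree four.

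A *pairing* chooses at each vertex a bijection between the red and the blue edges. There are two choices at a free vertex and one at any other vertex. A *corner* of a cycle $C$ is a vertex at which $C$ has a red edge and a blue edge. A pairing *blocks* $C$ at a corner if it pairs these two edges, and it *blocks* $C$ if it does so at some corner.

A short cycle $C$ of $H$ is *rigid* if the following holds for every $v\in V(C)$, where $x,x'$ are the neighbors of $v$ on $C$: each neighbor $p\notin V(C)$ of $v$ has at least two edges that do not lead to a vertex of $\Gamma[\{x,x'\}]$. Since degrees are at most four, a rigid cycle has the following properties.

**(R1)** Such a vertex $p$ has at most one neighbor other than $v$ in $\Gamma[\{x,x'\}]$, and none if $p$ is not free.

**(R2)** If $p\notin V(C)$ is adjacent to both ends of an edge of $C$, then $p$ has no further neighbor in $\Gamma[V(C)]$.

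Here (R2) follows by applying (R1) at both ends of the edge.

**Lemma 4.** *Let $L$ be a factor containing a non-rigid short cycle $C$. By replacing two opposite edges of some square with the other two, we can obtain a factor $L'$ that does not contain $C$ and all of whose short cycles are contained in $L$.*

*Proof.* Let $v,x,x',p$ violate rigidity. One of the two edges of $L$ at $p$ is then an edge $pq$ with $q\in\Gamma[\{x,x'\}]$. Since $C$ is a component of $L$, we have $q\notin V(C)$. We may assume that $q$ is adjacent to $x$. Neither $vp$ nor $xq$ belongs to $L$, so
$$L'=(L\setminus\{vx,pq\})\cup\{vp,xq\}$$
is a factor. The two new edges lie on a path of $L'$ through $V(C)\cup\{p,q\}$. This path has at least five vertices, so neither new edge lies on a short cycle of $L'$. □

### 4.2 Blocking the rigid cycles

**Lemma 5.** *There is a pairing that blocks every rigid short cycle having a corner.*

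*Proof.* Suppose not. Let $\mathcal C$ be an inclusion-minimal family of such cycles that no pairing blocks simultaneously, and call its cycles *members*. Two members *conflict at $v$* if $v$ is a corner of both and they share exactly one edge at $v$. In that case every pairing blocks exactly one of them at $v$. Minimality gives three properties.

**(P1)** Every corner of a member is free.

Otherwise every pairing would block that member, and it could be omitted from $\mathcal C$.

**(P2)** If $v$ is a corner of a member $C$, then some member conflicts with $C$ at $v$ and nowhere else.

To see this, take a pairing that blocks $\mathcal C\setminus\{C\}$. It does not block $C$. Changing it at $v$ blocks $C$, and must therefore unblock some member $C'$. Then $C$ and $C'$ conflict at $v$. At any other vertex neither of them is blocked, so they do not conflict there.

**(P3)** If $U\subseteq V$ contains a corner of a member, then no choice of the pairing on $U$ blocks all members having a corner in $U$.

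Indeed, by minimality the remaining members could be blocked at vertices outside $U$.

**Claim 1.** *Two distinct members have at most two common vertices.*

Any three vertices of a short cycle carry a path of length two in that cycle. It therefore suffices to exclude the following three cases, which we do in order.

**Case 1: two members have four common vertices.** Their vertex set $U$ induces a $K_4$. A member $K$ meeting $U$ contains an edge of this $K_4$, because each vertex of $U$ has at most one other edge. A vertex of $U\setminus V(K)$ would violate (R2) for $K$. So $K$ is one of the three squares on $U$.

Take such a member and one of its corners $v$. By (P2) we obtain two members that conflict only at $v$. Write them as $vxy'y$ and $vxyy'$, and assume that $vx$ is red and that $vy,vy'$ are blue. The edges $xy,xy'$ are not both blue, since there is no conflict at $x$. They are not both in $\hat M$, since $vx\in\hat M$. We may thus assume that $xy$ is blue and $xy'\in\hat M$. By (P1), $x$ is free, so $xy'$ is red. We can now block $vxy'y$ at $v$, $vxyy'$ at $x$, and $vyxy'$ at $y'$. This contradicts (P3).

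**Case 2: two square members have exactly three common vertices and use different paths on them.** Write them as $C=abcd$ and $C'=bacz$. The neighbors of $c$ are exactly $a,b,d,z$, so $c$ is free.

We first show that a member $K$ containing $da$ or $dc$ is equal to $C$. Suppose that $K$ contains exactly one of these edges, and let $dy$ be its other edge at $d$. By (R2) for $C'$, we have $y\notin\Gamma[V(C')]$. Hence $K$ is a square $dyua$ or $dyuc$ with $u\notin V(C')\cup\{d\}$. The latter is impossible, as $c$ has no such neighbor. In the former, $c$ violates (R2) for $K$, because it is adjacent to $d$, $a$ and $b$.

Suppose next that $K$ contains both edges. It is not the triangle $adc$, for which $b$ violates (R2) through its neighbor $z$. It is not $adcz$, because $z$ is not adjacent to $a$ by (R2) for $C$. Hence $K=C$.

Symmetrically, $C'$ is the only member containing $zb$ or $zc$. By (P2), $d$ is not a corner of $C$ and $z$ is not a corner of $C'$.

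The cycles $C$ and $C'$ use complementary pairs of edges at $c$. Suppose that $c$ is a corner of neither, say with $cb,cd$ red and $ca,cz$ blue. Then $da\in\hat M$ and $zb\in\hat N$. Since $C$ has a blue edge, $ab$ is blue. Since $C'$ has a red edge, $ab$ is red. This contradiction shows:

(∗) One choice of the pairing at $c$, the common vertex off the common edge, blocks both squares.

Now consider any other member meeting $\{a,b,c\}$. If it avoided $c$, it would contain $ab$, and $c$ would violate (R2) through its neighbor $d$. So it contains the path $acb$. It is thus the triangle $T=abc$ or the square $C''=acbu$, where $au$ is the fourth edge at $a$ and $u\notin\{d,z\}$.

Suppose that $C''$ is a member. Then (∗) applies to each two of $C,C',C''$, and the three vertices it gives are $a,b,c$. Any two of these vertices suffice to block all three squares. If $T$ is a member, block it at one of its corners and use the other two vertices for the squares. In either case (P3) is contradicted.

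Suppose that $C''$ is not a member. Block $C$ and $C'$ at $c$. By (P3), $T$ must be a member whose only corner is $c$. Then $ab$ is common, and we may assume that $ca$ is red and $cb$ is blue. As $c$ is a corner of $C$, the edge $cd$ is red. As $ab,ac\in\hat M$, the edge $ad$ is blue. So $d$ is a corner of $C$, a contradiction.

**Case 3: two members share a path $P_0$ of length two.** Let $s,t$ be the ends of $P_0$, and write the members as $P_0\cup P_1$ and $P_0\cup P_2$. Then $P_0,P_1,P_2$ are internally disjoint $s$–$t$ paths of length at most two.

We show that a member $K$ containing an edge of $P_i$ contains all of $P_i$. Otherwise, by symmetry, $P_i=sqt$ and $K$ contains $sq$ but not $qt$. One of the two given members is a square containing $P_i$. If $t\in V(K)$, this square and $K$ fall under Case 1 or Case 2. If $t\notin V(K)$, then (R1) fails for $K$ with $v=q$ and $p=t$, since the other two paths give $t$ two further neighbors in $\Gamma[\{s\}]$.

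By (P2), the inner vertices of the $P_i$ are not corners of the two members. Hence each $P_i$ lies in $\hat M$ or in $\hat N$. Assume that $P_0\subseteq\hat M$. Both members have a blue edge, so $P_1,P_2\subseteq\hat N$. Thus at $s$ and at $t$ the edge of $P_0$ is red, and at least one of the edges of $P_1,P_2$ is blue. By (P1), $s$ and $t$ are free. Their edges on $P_1,P_2$ are blue, and their fourth edges are red.

A member through $s$ or $t$ contains some $P_i$, and so consists of two $s$–$t$ paths. If it has a corner at $s$ or $t$, one of these paths is $P_1$ or $P_2$. The other is either $P_0$ or a path using the fourth edges at both $s$ and $t$. At $s$, pair $P_0$ with $P_1$ and the fourth edge with $P_2$. At $t$, pair $P_0$ with $P_2$ and the fourth edge with $P_1$. This blocks all such members, contradicting (P3). Claim 1 is proved.

**Claim 2.** *There are no three edges at a vertex such that each two of them lie on a member.*

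Suppose that members $C$, $K$, $K'$ contain the paths $xvx'$, $xvp$, $x'vp$, respectively. Let $q$ and $q'$ be the neighbors of $p$ other than $v$ on $K$ and $K'$. By Claim 1, $p\notin V(C)$ and $q\ne q'$. Since $q,q'\in\Gamma[\{x,x'\}]$, this violates (R1) for $C$. Claim 2 is proved.

We now count corners. Let $v$ be a corner of a member $C$, and take $C'$ as in (P2). Let $e=vx$ be their common edge, say red. By Claim 1 they continue at $x$ along different edges. These are not both blue, since there is no conflict at $x$, and they are not both in $\hat M$. So one of them is a blue edge $f$. By (P1), $x$ is free, and the other one is a red edge $e'$.

By (P2), two members conflict at $x$. If their common edge were blue, it would violate Claim 2 together with $e$ and $e'$. If it were $e'$, then $e,e',f$ would violate Claim 2. So it is $e$. Consequently $e$ lies on three members, one for each other edge at $x$.

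By Claim 1, these three members continue along three different edges at $v$. By Claim 2, every member through $v$ contains $e$, and by Claim 1 it is one of the three. Hence *$v$ is a corner of exactly two members*.

Suppose that $v$ is the only corner of $C$. A cycle without common edges has an even number of corners, so $C$ has a common edge. As $v$ and $x$ are free, $C$ is a square $vxzy$ with $zy$ common. Then $y\notin V(C')$ is not free, and it is adjacent to $v$ and to $z\in\Gamma[\{x\}]$. This violates (R1) for $C'$. Hence *every member has at least two corners*.

By Hall's theorem, we can assign distinct corners to the members. Blocking each member at its own corner contradicts the choice of $\mathcal C$. □

## 5 Exchange theorems for square-free 2-matchings

We keep the notation of Section 4 and fix a pairing as in Lemma 5. Call a short cycle of $H$ *new* if it is contained in neither $M$ nor $N$. A new cycle without a corner must be a square whose edges are red, common, blue and common, in this order. Let $\mathcal Q$ be a maximal family of vertex-disjoint squares of this kind. We handle them in the spirit of Hartvigsen's shrinking operation [6].

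Write $Q\in\mathcal Q$ as $u_1v_1u_2v_2$, with $u_1v_1$ red and $u_2v_2$ blue. Each vertex of $Q$ has exactly one edge outside $E(Q)$, its *outer edge*. The outer edges at $u_1,v_1$ are blue, and those at $u_2,v_2$ are red. In particular, no outer edge is a diagonal of $Q$.

At each vertex off the squares of $\mathcal Q$, we *link* the edges that are paired. For each $Q\in\mathcal Q$, we link the outer edges at $u_1$ and $u_2$, and also those at $v_1$ and $v_2$. Let $F$ be the set of red and blue edges not on squares of $\mathcal Q$. Each end of an edge of $F$ takes part in exactly one link, and linked edges have opposite colors. The links therefore partition $F$ into alternating sequences, which we call *strands*. A strand is either closed, or open with a half-edge at each of its two ends.

For a union $X$ of strands, define $L_X$ as follows. Outside the squares of $\mathcal Q$, it agrees with $\hat M\triangle X$, and thus contains exactly one edge of each link. For $Q\in\mathcal Q$, let $u_i$ and $v_j$ be the two vertices whose outer edges are used, and include $E(Q)\setminus\{u_iv_j\}$. Then $L_X$ is a factor, $L_\emptyset=\hat M$, and $L_F=\hat N$. Half-edges are given weight zero.

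**Proposition 6.** *For every union $X$ of strands, the following statements hold.*

(i) *Every new cycle in $L_X$ is vertex-disjoint from the squares of $\mathcal Q$ and is not rigid.*

(ii) *If $w$ is vertex-induced on every square, then $w(L_X)-w(M)=\sum_P\,(w(L_P)-w(M))$, where $P$ runs over the strands in $X$.*

*Proof.* For $Q\in\mathcal Q$, the component of $L_X$ meeting $V(Q)$ contains a path through all four vertices and an outer edge. So it is not a short cycle. By the maximality of $\mathcal Q$, a new cycle in $L_X$ has a corner. It is not blocked, because $L_X$ contains only one edge of each link. By the choice of the pairing it is not rigid, which proves (i).

The edges outside the squares of $\mathcal Q$ contribute additively to (ii). A square $Q$ contributes $w(E(Q))-\pi_Q(u_i)-\pi_Q(v_j)$ to $w(L_X)$. Each of the indices $i$ and $j$ depends only on whether one particular strand lies in $X$. So this contribution is additive as well. □

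We can now prove the main theorem.

**Theorem 7.** *Let $M$ and $N$ be 2-matchings in a simple graph with $\|\deg_N-\deg_M\|_1=2\ell>0$. There are vectors $\sigma_1,\dots,\sigma_\ell\in\mathbf Z^V$ with $\|\sigma_i\|_1=2$, and 2-matchings $M_I\subseteq M\cup N$ for $I\subseteq[\ell]$, such that $M_\emptyset=M$, $M_{[\ell]}=N$, and the following statements hold for every $I$.*

(i) $\deg_{M_I}=\deg_M+\sum_{i\in I}\sigma_i$.

(ii) *Every triangle or square contained in $M_I$ is contained in $M$ or in $N$.*

(iii) *For every weight $w$ that is vertex-induced on every square,*
$$w(M_I)-w(M)=\sum_{i\in I}\bigl(w(M_{\{i\}})-w(M)\bigr).$$

*Proof.* A vertex $v$ has $|\deg_N(v)-\deg_M(v)|$ half-edges that are not common. They are red if $\deg_M(v)<\deg_N(v)$, and blue otherwise. Hence there are exactly $\ell$ open strands $P_1,\dots,P_\ell$. Let $\sigma_i$ be the sum, over the two half-edges of $P_i$, of $\chi_v$ for a red half-edge at $v$ and $-\chi_v$ for a blue one. No cancellation occurs, so $\|\sigma_i\|_1=2$.

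Given $I$, let $X$ be the union of the $P_i$ with $i\in I$, together with all closed strands if $1\in I$. By Proposition 6 (i), we can apply Lemma 4 repeatedly to $L_X$ until no new cycle remains. Delete the half-edges to obtain $M_I$. Then (ii) holds. No switch is needed for $I=\emptyset$ or $I=[\ell]$, which give $M$ and $N$.

The switches of Lemma 4 do not touch half-edges, which gives (i). They preserve every weight that is vertex-induced on every square, so (iii) follows from Proposition 6 (ii). □

If $M$ and $N$ are $\mathcal F$-free, then so is every $M_I$. In the terminology of Kobayashi [12], the degree sequences of $\mathcal F$-free 2-matchings thus form a *jump system with SBO property*. The next theorem is the counterpart of Theorem 2.

**Theorem 8.** *For every simple graph $G$ and every family $\mathcal F$ of triangles and squares, the degree matroid of $(G,\mathcal F)$ is strongly base orderable.*

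*Proof.* Let $B,B'$ be bases, given by maximum $\mathcal F$-free 2-matchings $M,N$. Wherever $B$ and $B'$ each contain one copy of a vertex and these copies differ, let $\varphi$ map one to the other. Such an exchange does not affect the count vector. If $\deg_M=\deg_N$, we are done.

Otherwise apply Theorem 7. Since $|M_{\{i\}}|\le|M|$, the coordinate sum of each $\sigma_i$ is nonpositive. These sums add up to $2(|N|-|M|)=0$, so each $\sigma_i$ has the form $\chi_u-\chi_v$. The remaining elements of $B\setminus B'$ correspond bijectively to the negative terms of these vectors, and those of $B'\setminus B$ to the positive terms. Let $\varphi$ map the negative term of each $\sigma_i$ to its positive term.

Every set $(B\setminus X)\cup\varphi(X)$ then has count vector $\deg_{M_I}$ for some $I$. Since $M_I$ is $\mathcal F$-free and $|M_I|=|M|$, this set is a base. □

We turn to weights. Let $J$ be the set of degree sequences of $\mathcal F$-free 2-matchings. For $x\in J$, let $f(x)$ be the maximum weight of an $\mathcal F$-free 2-matching with degree sequence $x$.

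**Theorem 9.** *If $w$ is vertex-induced on every square of $G$, then $f$ is M-concave on $J$.*

*Proof.* Let $M,N$ attain $f(x),f(y)$, let $s$ be an $(x,y)$-increment, and apply Theorem 7. The vectors $\sigma_i$ sum to $y-x$ without cancellation. So some $\sigma_i$ equals $s+t$ for an $(x+s,y)$-increment $t$. The 2-matchings $M_{\{i\}}$ and $M_{[\ell]\setminus\{i\}}$ are $\mathcal F$-free and have degree sequences $x+s+t$ and $y-s-t$. By (iii), their total weight is $w(M)+w(N)$. □

By [14], the assumption on $w$ cannot be dropped, even in bipartite graphs.

Cutting the strands into short pieces gives small improving exchanges.

**Theorem 10.** *Let $w\ge0$ be vertex-induced on every square of $G$, let $M,N$ be $\mathcal F$-free 2-matchings, and let $k$ be a positive integer. There is an $\mathcal F$-free 2-matching $M'$ with $|M\triangle M'|\le 23k$ and*
$$w(M')-w(M)\ \ge\ \frac1{2n}\Bigl(\bigl(1-\tfrac{79}{k}\bigr)w(N)-w(M)\Bigr).\tag{2}$$
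*Consequently, for such weights and $0<\varepsilon<1$, an $\mathcal F$-free 2-matching of weight at least $1-\varepsilon$ times the maximum can be found with $n^{O(1/\varepsilon)}$ operations.*

*Proof.* We may assume that the right-hand side of (2) is positive, since otherwise $M'=M$ will do.

Consider a strand with $m\ge k$ blue edges, not counting half-edges. Order these edges cyclically along the strand, and select $\lfloor m/k\rfloor$ of them at spacing $k$, starting at a uniformly random position. Let $Z$ be the set of edges selected from all such strands. Each edge lies in $Z$ with probability at most $1/k$.

Let $Z^*\supseteq Z$ consist of the edges of $N\setminus M$ that have an end within distance two in $H$ of an end of an edge of $Z$. Since degrees are at most four, at most $1+6+18+54=79$ edges are this close to a given edge. We can therefore fix $Z$ so that $w(Z^*)\le 79\,w(N)/k$.

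Cut each edge of $Z$ into two blue half-edges of weight zero, keeping the links. The strands break into *pieces*. Each piece has at most $2k$ blue edges, including half-edges, and hence at most $5k$ edges. Each piece has a red edge, so there are at most $2n$ pieces.

For a piece $P$, define the factor $L_P$ of the cut graph as before. The proof of Proposition 6 applies unchanged. It shows that the new cycles in $L_P$ avoid the squares of $\mathcal Q$ and are not rigid in $H$, and that
$$\sum_P\bigl(w(L_P)-w(M)\bigr)=w(N)-w(Z)-w(M).$$
Each link of $P$ changes at most two edges inside the squares of $\mathcal Q$, so $|L_P\triangle\hat M|\le15k$. The new cycles in $L_P$ are vertex-disjoint, and each contains a blue edge of $P$. So there are at most $2k$ of them.

The proof of Lemma 4 uses only edges with an end in $\Gamma[V(C)]$. It therefore applies to every new cycle $C$ for which no edge of $Z$ has an end in $\Gamma[V(C)]$. Remove these cycles by that lemma. From each remaining new cycle, delete a blue edge; this edge lies in $P$ and in $Z^*\setminus Z$. Finally, delete the half-edges.

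The result is an $\mathcal F$-free 2-matching $M^P$ with $|M\triangle M^P|\le15k+8k$. The blue edges deleted from remaining cycles are distinct for distinct pieces. Hence
$$\sum_P\bigl(w(M^P)-w(M)\bigr)\ge w(N)-w(Z^*)-w(M),$$
and the best $M^P$ satisfies (2).

For the algorithm, put $k=\lceil158/\varepsilon\rceil$ and start with $M=\emptyset$. Repeatedly replace $M$ by a heaviest $\mathcal F$-free 2-matching that differs from it in at most $23k$ edges. Each round takes $n^{O(1/\varepsilon)}$ operations by enumeration. Let $N$ be optimal. By (2), as long as the gap $(1-\varepsilon/2)w(N)-w(M)$ is positive, each round multiplies it by at most $1-1/(2n)$. After $\lceil 2n\ln(2/\varepsilon)\rceil$ rounds it is at most $\varepsilon w(N)/2$. □

We close by comparing these results with Theorem 1. For matchings, linearity and strong base orderability come together from the transversal presentation supplied by the Edmonds–Gallai decomposition. For square-free 2-matchings, Theorem 2 shows that no refinement of the decomposition in [24] can supply such a presentation in general, even up to minors. The obstruction need not be a square-component of that decomposition: in $G_0$, the set $D$ consists of $u_1$, $u_2$ and the leaves, and spans no edge. Theorem 8 shows that the exchange property holds all the same, and that it does not depend on bipartiteness.
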